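# Reverse Inequalities for the Quantum Maximum Discrepancy and Their Dependence on the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantum Maximum Discrepancy of two Positive Operator-Valued Measures dominates the discrepancy of their outcome laws on every input state. This paper asks how much larger it can be. For translation-invariant kernels with a log-concave spectral density, we show that the ratio is bounded independently of the system dimension $q$ exactly when an explicit spectral quantity $\Theta$ is finite. For real outcomes we determine the worst ratio up to universal constants, simultaneously in the kernel and in $q$. It is either bounded or of exact order $\sqrt q\log q$. The Cauchy and sinc kernels are of the second type, yet the square of every kernel in the class is of the first. We also show that every non-analytic kernel with a spectral density loses at least $\sqrt q$, that Matérn kernels lose exactly this order, and that the optimal constant for the Gaussian kernel on $\mathbb R^d$ is $2^{d+1}$.

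**MSC2020:** Primary 46E22, 81P15; secondary 47B35, 46L07.

**Keywords:** Positive operator-valued measure, reproducing kernel Hilbert space, Hankel operator, log-concave density.

## 1. Introduction

Two measurement devices are compared by feeding them the same state and comparing the outcomes. Building on the covariance embedding of Bach [2], Mayer and Yun [1] introduced two kernel discrepancies for this purpose. The **Quantum Maximum Discrepancy (QMD)** compares two Positive Operator-Valued Measures (POVMs) without reference to a state. The **conditional QMD** compares their outcome laws for one input state $\rho$. The former is the metric on measurements, while the latter is what repeated preparation of $\rho$ can estimate. They are linked by [1, Proposition 3.8]:

$$\sup_\rho \mathrm{QMD}_K^\rho(\mu,\nu)\le \mathrm{QMD}_K(\mu,\nu). \tag{1}$$

The two sides vanish together [1, Theorem 3.6]. We ask the quantitative question: *if two devices nearly agree on every input state, must their QMD be comparably small?* A system of $k$ qubits has dimension $q=2^k$, so the dependence of the constant on $q$ is the main issue.

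Smoothness does not predict the answer. The Cauchy kernel $(1+(x-y)^2)^{-1}$ is analytic and loses a factor $\sqrt q\log q$, more than the non-differentiable Laplace kernel. Raised to any power greater than one, it loses only a constant. This paper makes three contributions:

1. **Characterization:** For log-concave spectral densities on $\mathbb R^d$, we give a necessary and sufficient condition for a dimension-free reverse of (1). The condition always holds after squaring the kernel.

2. **Exact Growth:** On $\mathbb R$, we determine the best constant for every such kernel and every $q$, up to universal factors. The main tool is a localization theorem for Hankel operators with an arbitrary log-concave weight.

3. **Standard Kernels:** We find the exact dimension-free constant for Gaussian kernels and the exact order for Matérn kernels, and we prove that analyticity is necessary for a dimension-free bound.

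Section 2 fixes notation and reviews related work. Section 3 treats dimension-free kernels, and Section 4 treats growth in $q$. Appendix A develops the operator theory, and Appendix B proves the theorems.

## 2. Preliminaries

### 2.1. Notations

Hilbert spaces are complex and separable, and $\|\cdot\|$ denotes the vector or operator norm. The standard basis of $\mathbb C^q$ is $(e_j)$. A scalar function, such as an indicator $1_A$, also denotes its multiplication operator. The constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise, and $C_d$ depends only on $d$.

Throughout, a *kernel* has the form

$$K(x,y)=\int_{\mathbb R^d}e^{i\xi\cdot(x-y)}w(\xi)\,d\xi,$$

where the spectral density $w$ is an even probability density. Thus $W:=w*w$ is the spectral density of $K^2$. We call $K$ **spectrally log-concave** if $w$ is log-concave.

### 2.2. Quantum Maximum Discrepancy

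Let $\mathcal R(K)$ be the reproducing kernel Hilbert space of $K$, and let $\nu$ be a POVM on $\mathbb R^d$ acting on a Hilbert space $\mathcal Q$. Its embedding in [1] is the operator $\mathbf T_K^\nu$ on $\mathcal R(K)\otimes\mathcal Q$ defined by

$$\langle \mathbf T_K^\nu(f\otimes\phi),g\otimes\psi\rangle=\int f(x)\overline{g(x)}\,\langle d\nu(x)\phi,\psi\rangle .$$

A state $\rho$ produces the outcome law $\nu_\rho=\operatorname{Tr}[\rho\,\nu(\cdot)]$, which is embedded in the same way with $\mathcal Q=\mathbb C$. Then

$$\mathrm{QMD}_K(\mu,\nu)=\|\mathbf T_K^\mu-\mathbf T_K^\nu\|,\qquad \mathrm{QMD}_K^\rho(\mu,\nu)=\|\mathbf T_K^{\mu_\rho}-\mathbf T_K^{\nu_\rho}\|.$$

### 2.3. Related Work

After a Fourier transform, our question compares a weighted Hankel operator with matrix symbol to its scalar compressions. A dimension-free comparison says that these operators form a minimal operator space up to a constant [3].

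Such comparisons are known for particular weights. For Fock spaces they follow from the argument of Janson, Peetre and Rochberg [4], extended to operator symbols by Bommier-Hato [5]. For standard Bergman spaces they follow from Aleman and Constantin [6]. In particular, the upper bound in Theorem 3.5 is essentially [5, Theorem A], and our contribution there is its optimality.

For the Hardy space, Petermichl's theorem [7] gives the upper bound $\sqrt q\log q$. Lacunary symbols show that a loss of $\sqrt q$ occurs, and Nazarov, Pisier, Treil and Volberg [8] proved sharpness of the logarithm relative to the strong operator BMO norm; see also [9, 10]. Our lower bound combines lacunary symbols with Hilbert-matrix coefficients of the kind used in [8], so that the two losses multiply.

We also borrow Rochberg's splitting of truncated Hankel operators [11]. Decompositions adapted to convex domains appear in the scalar Schatten-class theory of Bampouras and Perfekt [12], and a local radius like ours appears in the weighted Paley–Wiener theory of Lutsenko and Yulmukhametov [13]. The convolution argument for Theorem 4.5 is in the spirit of Foss and Korshunov [14]. We know of no earlier classification of weights for the present problem, and no earlier reverse of (1).

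## 3. Dimension-Free Kernels

**Definition 3.1** (Probe Gap). The **probe gap** $\Gamma_K(q)$ is the least constant such that

$$\mathrm{QMD}_K(\mu,\nu)\le\Gamma_K(q)\,\sup_\rho\mathrm{QMD}_K^\rho(\mu,\nu)$$

for all POVMs on $\mathbb R^d$ acting on $\mathbb C^q$. We set $\Gamma_K(\infty)=\sup_q\Gamma_K(q)$ and call $K$ **dimension-free** if this is finite.

Compressions of POVMs are POVMs, so the constant $\Gamma_K(\infty)$ also applies to infinite-dimensional systems.

**Definition 3.2** (Spectral Overlap). With $0/0=0$, put

$$\theta_w(\xi)=\int_{\mathbb R^d}\frac{w(\xi)w(\eta)}{W(\xi+\eta)}\,d\eta,\qquad \Theta_K=\operatorname*{ess\,sup}_\xi\theta_w(\xi).$$

The integrand is the conditional density of one of two independent frequencies given their sum. Thus $\Theta_K$ measures how many different sums draw on the same frequency.

**Theorem 3.3** (Characterization). *Every kernel satisfies $\Gamma_K(\infty)\ge\frac12\sqrt{\Theta_K}$. If $K$ is spectrally log-concave, then also $\Gamma_K(\infty)\le C_d\Theta_K$. Such a kernel is therefore dimension-free if and only if $\Theta_K<\infty$.*

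A kernel that fails this test can be repaired.

**Theorem 3.4** (Squaring). *If $K$ is spectrally log-concave on $\mathbb R^d$, then $\Gamma_{K^2}(\infty)\le C_d$.*

The dependence on the outcome dimension $d$ cannot be removed.

**Theorem 3.5** (Gaussian Kernel). *For $K(x,y)=\exp(-c|x-y|^2)$ on $\mathbb R^d$, with any $c>0$, we have $\Gamma_K(\infty)=2^{d+1}$.*

For real-valued measurements, the Gaussian QMD is therefore at most four times the best conditional QMD, and four is optimal.

## 4. Growth with the System Dimension

### 4.1. Log-Concave Spectra

For $t\in(0,\infty]$, define

$$\Phi(q,t)=\sqrt{\min(q,t)}\;\log\big(2+\min(q,t/q)\big).$$

The following is our main result.

**Theorem 4.1** (Exact Order). *For every spectrally log-concave kernel on $\mathbb R$ and every $q\ge1$,*

$$\Gamma_K(q)\asymp\Phi(q,\Theta_K),$$

*with constants independent of both $K$ and $q$.*

**Corollary 4.2** (Dichotomy). *For such a kernel, either $\Theta_K<\infty$ and $\Gamma_K(\infty)\asymp\sqrt{\Theta_K}$, or $\Theta_K=\infty$ and $\Gamma_K(q)\asymp\sqrt q\log(q+1)$.*

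The proof shows that the gap is created on intervals where $\log w$ is almost affine. Up to constants, $\Theta_K$ counts the dyadic scales between the length of such an interval and the scale on which $\log w$ bends at its endpoint.

**Example 4.3** (Rational Quadratic Kernels). Let $K=(1+(x-y)^2)^{-\beta}$ with $\beta\ge1$. Then $w$ is the density of the difference of two independent gamma variables of shape $\beta$. It is log-concave, and

$$w(\xi)\asymp(1+|\xi|)^{\beta-1}e^{-|\xi|},\qquad W(s)\asymp(1+|s|)^{2\beta-1}e^{-|s|},$$

uniformly for bounded $\beta$. Let $\xi\ge0$. Since $W$ is even and unimodal, the range $\eta<0$ contributes no more to $\theta_w(\xi)$ than the range $\eta>0$. Hence

$$\theta_w(\xi)\asymp\int_0^\infty\frac{(1+\xi)^{\beta-1}(1+\eta)^{\beta-1}}{(1+\xi+\eta)^{2\beta-1}}\,d\eta\le\frac1{\beta-1},$$

and the last inequality is an equality at $\xi=0$. So $K$ is dimension-free for $\beta>1$, with $\Gamma_K(\infty)\asymp(\beta-1)^{-1/2}$ for $1<\beta\le2$. At $\beta=1$ the gap has order $\sqrt q\log(q+1)$.

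**Example 4.4** (Band-Limited Kernels). For $K=\sin(x-y)/(x-y)$, the density $w$ is uniform on $(-1,1)$ and $\theta_w(\xi)=\log\frac4{1-\xi^2}$. The gap has order $\sqrt q\log(q+1)$. Its square, the Fejér kernel, is dimension-free by Theorem 3.4.

### 4.2. Kernels of Finite Smoothness

**Theorem 4.5** (Analyticity and Matérn Kernels). *Let $K$ be a kernel on $\mathbb R^d$.*

1. *If $\int e^{a|\xi|}w(\xi)\,d\xi=\infty$ for all $a>0$, and in particular if $K$ is not real-analytic, then $\Gamma_K(q)\ge c_K\sqrt q$ for some $c_K>0$.*
2. *If $w(\xi)$ is comparable to $(1+|\xi|)^{-\tau}$ for some $\tau>d$, then also $\Gamma_K(q)\le C_K\sqrt q$.*

Part 1 covers every compactly supported kernel. Part 2 covers all Matérn kernels, including the Laplace kernel.

## 5. Discussion

Characteristic kernels all separate POVMs, but they differ in how well input states control the resulting metric. Gaussian kernels, and squares of spectrally log-concave kernels, give this control uniformly in the system dimension. Matérn, Cauchy and sinc kernels do not.

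The probe gap is a worst-case ratio, and the extremal POVMs may be very close to each other. Our results therefore do not exclude nonlinear dimension-free inequalities. Two further questions remain open: the exact growth for log-concave spectra when $d\ge2$, and whether $\Theta_K<\infty$ suffices without log-concavity.

## Appendix A. Weighted Hankel Operators

### A.1. Reduction

For a symbol $b\in L^2(W;\mathbb C^{q\times q})$, define

$$G_bF(\eta)=\int b(\xi+\eta)F(\xi)\,d\xi,\qquad H_b=\sqrt w\,G_b\sqrt w .$$

Then $H_b$ is a Hilbert–Schmidt operator on $L^2(\mathbb R^d;\mathbb C^q)$, and $H_b^*=H_{b^*}$. Taking suprema over unit vectors, set

$$\|T\|_{\rm wk}=\sup|\langle T(u\otimes\phi),v\otimes\psi\rangle|,\qquad \|T\|_{\rm pr}=\sup|\langle T(u\otimes\phi),u\otimes\phi\rangle|.$$

Let $\gamma_w(q)=\sup_b\|H_b\|/\|H_b\|_{\rm wk}$. We use four elementary facts.

- **(F1)** Expanding in the basis $(e_j)$ gives $\|T(u\otimes\phi)\|\le\sqrt q\,\|T\|_{\rm wk}\|u\|\|\phi\|$.
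- **(F2)** For scalar $b$, the Hilbert–Schmidt norm of $H_b$ is $\|b\|_{L^2(W)}$. Hence $\|H_b\|_{\rm wk}\le1$ for $b=\sum_{j\le q}f_j\,e_je_1^*$ whenever the $f_j$ are orthonormal in $L^2(W)$.
- **(F3)** If $\chi(s)=\int e^{is\cdot x}g(x)\,dx$, then $\|H_{\chi b}\|_{\rm wk}\le\|g\|_1\|H_b\|_{\rm wk}$, by averaging over modulations.
- **(F4)** For real affine $\ell$, replacing $w$ by $e^\ell w$ and $b(s)$ by $e^{-\ell(s/2)}b(s)$ leaves $H_b$ unchanged. It also preserves the integrand of $\theta_w$. We call this *tilting*, and allow the tilted weight to be non-integrable. Affine changes of the frequency variable likewise preserve $\gamma_w$ and $\theta_w$.

**Lemma A.1.** *Let $T_b$ have integral kernel $\sqrt{w(\eta)}\,b(\xi-\eta)\sqrt{w(\xi)}$. Then*

$$\Gamma_K(q)=\sup\{\|T_b\|/\|T_b\|_{\rm pr}:T_b=T_b^*\ne0\},\qquad \tfrac12\gamma_w(q)\le\Gamma_K(q)\le2\gamma_w(q).$$

*Proof.* The map $u\mapsto\int e^{i\xi\cdot x}\sqrt{w(\xi)}u(\xi)\,d\xi$ is unitary from $L^2(\{w>0\})$ onto $\mathcal R(K)$. It identifies $\mathbf T_K^\mu-\mathbf T_K^\nu$ with $T_b$, where $b(s)=\int e^{is\cdot x}d(\mu-\nu)(x)$. By convexity in $\rho$, the left side of (1) equals $\|T_b\|_{\rm pr}$.

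The functions $e^{is\cdot x}-1$ span a dense subspace of $L^2(W)$. Indeed, if $h$ is orthogonal to them, then the Fourier transform of $hW\in L^1$ is constant, hence zero. Taking Hermitian parts, every self-adjoint $T_b$ is therefore a norm limit of operators with symbols $\sum_{k=1}^me^{is\cdot x_k}A_k$, where $A_k=A_k^*$ and $\sum A_k=0$. Up to a scalar, such a symbol comes from the POVMs $\nu(\{x_k\})=I/m$ and $\mu(\{x_k\})=I/m+\varepsilon A_k$, with $\varepsilon$ small. This proves the identity.

Since $w$ is even, $T_b$ is $H_b$ followed by a reflection, so the two have the same norm and weak norm. Let $T$ be self-adjoint and let $u,v$ be unit vectors. The form $(\phi,\psi)\mapsto\langle T(u\otimes\phi),v\otimes\psi\rangle$ has numerical radius at most $\|T\|_{\rm pr}$, because the compression of $T$ to $L^2\otimes\phi$ is self-adjoint. Thus $\|T\|_{\rm wk}\le2\|T\|_{\rm pr}$, and $\Gamma_K\le2\gamma_w$. Conversely, the real or the imaginary part of $T_b$ has norm at least $\|T_b\|/2$, and both have weak norm at most $\|T_b\|_{\rm wk}$. ∎

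### A.2. Quoted Results

**(Q1)** For a $q\times q$ matrix function $B$ on $\mathbb R$, the commutator of $B$ with the Hilbert transform has norm at most $C\log(q+1)\sup_{\|\phi\|=1}(\|B\phi\|_{\rm BMO}+\|B^*\phi\|_{\rm BMO})$ [7]. Here BMO is defined by quadratic mean oscillation.

Let $c\in L^2(\mathbb R_+;\mathbb C^{q\times q})$ have compact support. Then $G=1_{\mathbb R_+}G_c1_{\mathbb R_+}$ is, up to a constant and unitary maps, a corner of this commutator for $B(x)=\int_0^\infty c(s)e^{isx}ds$. The Nehari–Fefferman theorem [15] gives $\|\langle B\phi,\psi\rangle\|_{\rm BMO}\lesssim\|G\|_{\rm wk}$ for unit $\phi,\psi$. Summing over coordinates yields

$$\|G\|\lesssim\sqrt q\log(q+1)\,\|G\|_{\rm wk}. \tag{2}$$

**(Q2)** (C. Fefferman; see [16].) If $\beta_m\ge0$ and $\beta_0=0$, then

$$\|(\beta_{k+l})_{k,l\ge0}\|^2\lesssim\sup_{M\ge1}\sum_{k\ge1}\Big(\sum_{kM\le m<(k+1)M}\beta_m\Big)^2 .$$

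**(Q3)** [17, Theorem 5.14] A log-concave density with mean $m$ and covariance $\Sigma$ is everywhere at most $C_d(\det\Sigma)^{-1/2}$. It is at least $C_d^{-1}(\det\Sigma)^{-1/2}$ wherever $|\Sigma^{-1/2}(\xi-m)|\le1/9$.

**(Q4)** Let $w$ be a log-concave density, and let $\Omega$ be the interior of its support. The function $\Lambda(a)=\log\int e^{a\cdot\xi}w$ has an open domain, because integrable log-concave functions have exponential tails. Hence $\nabla\Lambda$ is a diffeomorphism of this domain onto $\Omega$ [18, Theorem 9.2]. The density $e^{a\cdot\xi-\Lambda(a)}w$ has mean $\nabla\Lambda(a)$ and covariance $\nabla^2\Lambda(a)$.

**(Q5)** [19, Theorem 1.4.10] Let an open set $\Omega$ carry norms $|\cdot|_\zeta$ such that $|\zeta'-\zeta|_\zeta<1$ implies $\zeta'\in\Omega$ and $|\cdot|_{\zeta'}\le4|\cdot|_\zeta$. Then there are balls $B_j=\{\zeta:|\zeta-\zeta_j|_{\zeta_j}<1\}$ covering $\Omega$ with overlap at most $C_d$. There is also a partition of unity $0\le\varphi_j\in C_c^\infty(B_j)$ whose derivatives up to order $d+1$, measured in $|\cdot|_{\zeta_j}$, are at most $C_d$.

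### A.3. Local Estimates

For a cube $Q$, let $3Q$ be its concentric triple.

**Lemma A.2** (Testing). *Let $b$ be locally square integrable, and let $Q_l$ be translates of a cube $Q$.*

1. *$\|1_{Q_l}G_b1_Q\|\le3^{d/2}\|1_{3Q_l}G_b1_Q\|_{\rm wk}$.*
2. *If $\alpha_l\ge0$ and $\sum_l\alpha_l1_{3Q_l}\le m^2$, then every $F$ supported in $Q$ satisfies*
$$\sum_l\alpha_l\|1_{Q_l}G_bF\|^2\le3^dq\,\|mG_b1_Q\|_{\rm wk}^2\|F\|^2 .$$

*Proof.* The function $\chi_l=|Q|^{-1}1_Q*1_{3Q_l}$ equals $1$ on $Q+Q_l$. Put $B_l(x)=\int e^{ix\cdot s}\chi_l(s)b(s)\,ds$. With $\hat F$ the unitary Fourier transform,

$$\|1_{Q_l}G_bF\|^2\le\|G_{\chi_lb}F\|^2=\int\|B_l(x)\hat F(x)\|^2dx .$$

For the unit vector $u_x(\xi)=|Q|^{-1/2}e^{ix\cdot\xi}1_Q(\xi)$, we have

$$B_l(x)\phi=|Q|^{-1/2}\int_{3Q_l}e^{ix\cdot\eta}\,G_b(u_x\otimes\phi)(\eta)\,d\eta .$$

Pairing with $\psi$ gives part 1. By Cauchy–Schwarz, $\sum_l\alpha_l\|B_l(x)\phi\|^2\le3^d\|mG_b(u_x\otimes\phi)\|^2$, and (F1) gives part 2. ∎

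Write $\|T\|_J=\|1_JT1_J\|$.

**Lemma A.3** (Finitely Many Scales). *For $G$ as in (2), $r>0$ and an integer $N\ge1$,*

$$\|G\|_{[r,2^Nr]}\lesssim\Phi(q,N)\|G\|_{\rm wk}.$$

*Proof.* Normalize $\|G\|_{\rm wk}=1$, and let $h(N)$ be the supremum of the left side over $r$. The triples of the intervals $[lr,(l+1)r]$, $l\ge1$, lie in $\mathbb R_+$ and overlap at most three times. So Lemma A.2 gives

$$\|1_{[r,2r]}G1_{[0,2r]}\|\le2\sqrt3,\qquad\|1_{[r,\infty)}G1_{[0,r]}\|\le3\sqrt q,$$

and the same holds for $G^*$.

Cut $[r,2^Nr]$ into $N$ dyadic intervals. The lower block-triangular part of $G$ is a sum of $N$ operators with orthogonal ranges, each of norm at most $2\sqrt3$. The adjoint of the remaining part has the same property. Thus $h(N)\le4\sqrt{3N}$.

Cutting $[r,2^{2N}r]$ at $2^Nr$ gives $h(2N)\le h(N)+3\sqrt q$. Iterating from $N=q$, we get $h(N)\lesssim\sqrt q\log(2+N/q)$ for $N\ge q$. For $N\ge q^2$, use (2). ∎

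### A.4. Flat Intervals

Let $d=1$ and $w=e^{-V}$, with $V$ finite and convex on an open interval $\Omega$ and infinite elsewhere. The *defect* of $[\xi,\eta]\subset\Omega$ is

$$D[\xi,\eta]=V(\xi)+V(\eta)-2V\Big(\frac{\xi+\eta}2\Big)=\int_\xi^\eta\min(t-\xi,\eta-t)\,dV'(t).$$

It is continuous, unchanged by tilting, increasing under inclusion, and superadditive over adjacent intervals. A compact interval in $\Omega$ is **flat** if its defect is at most $1$. If we tilt so that $V$ vanishes at both ends of a flat interval, convexity gives

$$-1\le V\le0\ \text{ on the interval},\qquad V\ge0\ \text{ outside it}. \tag{3}$$

Put $D_\zeta(h)=V(\zeta+h)+V(\zeta-h)-2V(\zeta)$, an even convex function of $h$ that vanishes at $0$. Define

$$\operatorname{rad}(\zeta)=\sup\{h:D_\zeta(h)\le1\},\qquad R=\sup\Big\{\frac{|I|}{\operatorname{rad}(a)}:I\text{ flat},\ a\text{ an endpoint of }I\Big\}.$$

Subintervals of flat intervals are flat. Hence $\operatorname{rad}$ is $1$-Lipschitz and $R\ge1$.

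**Lemma A.4.** *$\Theta_K\asymp\log(1+R)$.*

*Proof.* We have $W(2\zeta)=w(\zeta)^2\int e^{-D_\zeta(h)}dh\asymp w(\zeta)^2\operatorname{rad}(\zeta)$, since $D_\zeta(h)\ge|h|/\operatorname{rad}(\zeta)$ for $|h|>\operatorname{rad}(\zeta)$. Therefore

$$\theta_w(\xi)\asymp\int_\Omega e^{-D_\zeta(\zeta-\xi)}\frac{d\zeta}{\operatorname{rad}(\zeta)}.$$

By Fatou's lemma $\theta_w$ is lower semicontinuous on $\Omega$, so $\Theta_K$ is its supremum there.

Let $I=[a,a']$ be flat, and let $\zeta$ lie in its left half. Then $D_\zeta(\zeta-a)\le1$, so $\operatorname{rad}(\zeta)\ge\zeta-a$. Together with the Lipschitz property, this gives

$$\tfrac13\big(\operatorname{rad}(a)+\zeta-a\big)\le\operatorname{rad}(\zeta)\le\operatorname{rad}(a)+\zeta-a .$$

The right half is symmetric. It follows that $\Theta_K\gtrsim\log(1+R)$, and that $\int_Id\zeta/\operatorname{rad}(\zeta)\le6\log(1+R)$.

For the upper bound, cut $\Omega$ on each side of $\xi$ into consecutive intervals of defect $1$, leaving possibly a last piece that is an increasing union of flat intervals. By superadditivity the cuts do not accumulate inside $\Omega$, and $D_\zeta(\zeta-\xi)\ge k-1$ on the $k$th piece. Summing a geometric series completes the proof. ∎

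**Theorem A.5** (Localization). *For every log-concave $w$ on $\mathbb R$, every $q$ and every symbol $b$,*

$$\|H_b\|\lesssim\sup_{I\text{ flat}}\|H_b\|_I .$$

*Proof.* Write $H=H_b$, and let $S$ be the supremum.

*Step 1: shifting.* Let $A,B\subset\Omega$ be compact intervals, $\alpha$ the right end of $A$, and $\beta$ the left end of $B$. Let $h\ge0$ satisfy $A+h,\,B-h\subset\Omega$. The map $(\xi,\eta)\mapsto(\xi+h,\eta-h)$ preserves $b(\xi+\eta)$. By convexity, $w(\xi)/w(\xi+h)$ is largest on $A$ at $\alpha$, and $w(\eta)/w(\eta-h)$ is largest on $B$ at $\beta$. Hence

$$\|1_BH1_A\|\le e^{-g/2}\|1_{B-h}H1_{A+h}\|,\qquad g=V(\alpha)-V(\alpha+h)+V(\beta)-V(\beta-h). \tag{4}$$

The same estimate holds for the transposed block $1_AH1_B$.

*Step 2: gluing.* We claim that adjacent compact intervals $A,B\subset\Omega$ satisfy

$$\|H\|_{A\cup B}\le9M,\qquad M=\max(\|H\|_A,\|H\|_B,S). \tag{5}$$

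Translate so that $A=[-a,0]$ and $B=[0,a']$. Let $r\le\min(a,a')$ be maximal with $[-r,r]$ flat. Put $A_n=[-(n+1)r,-nr]\cap A$ and $B_n=[nr,(n+1)r]\cap B$. Up to null sets, $A\times B$ is partitioned by the rectangles

$$A_n\times B_n,\qquad A_n\times[(n+1)r,a'],\qquad[-a,-(n+1)r]\times B_n\qquad(n\ge0).$$

If $r=\min(a,a')$, only $n=0$ occurs. Otherwise $D_0(r)=1$, so $D_0(nr)\ge n$ by convexity.

Shifting by $nr$ moves the first rectangle into $[-r,r]^2$, with $g=D_0(nr)\ge n$. Shifting by $(n+1)r$ moves the second into $B\times B$, with

$$g=V(-nr)-V(r)+V((n+1)r)-V(0)\ge D_0(nr)\ge n .$$

By symmetry, the third moves into $A\times A$ with $g\ge n$. By (4), both off-diagonal blocks have norm at most $3M\sum_{n\ge0}e^{-n/2}\le8M$. This proves (5).

*Step 3: absorption.* Cut a compact interval $J\subset\Omega$ into consecutive flat intervals $I_1,\dots,I_m$, all but the last of defect $1$. For $|l-k|\ge2$, the interval between $I_k$ and $I_l$ has defect at least $|l-k|-1$. Applying (4) with $h$ equal to half its length gives

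$$\|1_{I_l}H1_{I_k}\|\le e^{-(|l-k|-1)/2}\|H\|_J .$$

The norm of each block diagonal is the largest norm of its blocks. So the diagonals with $|l-k|\ge6$ contribute at most $2\sum_{n\ge5}e^{-n/2}\|H\|_J\le\frac12\|H\|_J$. By (5), each of the other eleven has norm at most $9^5S$. Thus $\|H\|_J\le22\cdot9^5S$. Let $J\uparrow\Omega$. ∎

## Appendix B. Proofs

### Proof of Theorem 3.3

*Lower bound.* Let $(f_j)$ be an orthonormal basis of $L^2(\{W>\varepsilon\},W)$, extended by zero, and take $b$ as in (F2). For a bounded unit vector $u\in L^2$, Parseval's identity gives, as $q\to\infty$,

$$\gamma_w(q)^2\ge\sum_{j\le q}\|H_{f_j}u\|^2\longrightarrow\iint_{W(\xi+\eta)>\varepsilon}\frac{w(\xi)w(\eta)}{W(\xi+\eta)}|u(\xi)|^2\,d\xi\,d\eta .$$

Let $\varepsilon\downarrow0$, optimize over $u$, and apply Lemma A.1.

*Upper bound.* Constants here depend on $d$. Define $V$, $\Omega$ and $D_\zeta$ on $\mathbb R^d$ as in Section A.4. The set $M_\zeta=\{h:D_\zeta(h)<1\}$ is a bounded symmetric convex neighbourhood of $0$. Let $|\cdot|_\zeta$ be the norm with unit ball $\frac14M_\zeta$.

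Tilt so that $V\ge V(\zeta)=0$. Then $V(\zeta+h)\le D_\zeta(h)\le|h|_\zeta/4$ for $h\in M_\zeta$. If $|\zeta'-\zeta|_\zeta<1$ and $|h|_\zeta\le1$, it follows that $D_{\zeta'}(h)\le V(\zeta'+h)+V(\zeta'-h)<1$. Thus $|\cdot|_{\zeta'}\le4|\cdot|_\zeta$, and (Q5) provides $\zeta_j$, $B_j$ and $\varphi_j$. Write $M_j=M_{\zeta_j}$.

Suppose $\|H_b\|_{\rm wk}=1$, and put $b_j(s)=\varphi_j(s/2)b(s)$. Then $H_b=\sum_jH_{b_j}$ in Hilbert–Schmidt norm. By John's theorem and the derivative bounds, $\|\hat\varphi_j\|_1\lesssim1$. So (F3) gives $\|H_{b_j}\|_{\rm wk}\lesssim1$.

By (Q4), there is a tilted probability density $p_j$ with mean $\zeta_j$. Put $m_j^2=p_j/p_j(\zeta_j)$. We have

$$m_j\lesssim1,\qquad m_j\gtrsim1\text{ on }\zeta_j+M_j,\qquad\int m_j^2\lesssim|M_j|. \tag{6}$$

The first bound is (Q3). The second follows from the first and $m_j^2(\zeta_j+h)\,m_j^2(\zeta_j-h)=e^{-D_{\zeta_j}(h)}$. For the third, (Q3) and convexity show that $M_j$ contains a fixed multiple of the covariance ellipsoid of $p_j$, whose volume is comparable to $1/p_j(\zeta_j)$.

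By (F4), $H_{b_j}=m_jG_{c_j}m_j$ with $c_j$ supported in $2\zeta_j+\frac12M_j$. Put $A=\zeta_j+\frac12M_j$ and $A'=\zeta_j+M_j$, so that $1_A*1_{A'}=|A|$ on this support. Testing $H_{b_j}$ on the scalar functions $e^{ix\cdot\xi}1_A/m_j$ and $e^{-ix\cdot\eta}1_{A'}/m_j$ gives

$$\|G_{c_j}\|=\sup_x\Big\|\int e^{ix\cdot s}c_j(s)\,ds\Big\|\lesssim\frac{\sqrt{|A||A'|}}{|A|}\lesssim1 .$$

By Cauchy–Schwarz, $\|H_b\|\lesssim\operatorname{ess\,sup}\sum_jm_j^2$. Finally, bounded overlap, (F4) and (6) give

$$\theta_w(\xi)\gtrsim\sum_j\int_{B_j}\frac{m_j^2(\xi)\,m_j^2(\eta)}{(m_j^2*m_j^2)(\xi+\eta)}\,d\eta\gtrsim\sum_jm_j^2(\xi)\frac{|B_j|}{|M_j|}=4^{-d}\sum_jm_j^2(\xi).$$

Hence $\gamma_w(q)\lesssim\Theta_K$, and Lemma A.1 applies. ∎

### Proof of Theorem 3.4

Constants depend on $d$. Since $W$ is log-concave, Theorem 3.3 reduces the claim to $\theta_W(\xi)\lesssim1$ for $\xi\in2\Omega$. Tilt $w$ to have mean $\xi/2$, and make an affine change of variable. We may then assume that $\xi=0$ and that $w$ has mean zero and identity covariance.

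Put $p_a(\zeta)=e^{a\cdot\zeta-\Lambda(a)}w(\zeta)$ and $\Sigma_a=\nabla^2\Lambda(a)$. Substitute $\eta=4\nabla\Lambda(a)$, which ranges over $4\Omega\supset2\Omega$. By (F4),

$$\theta_W(0)=4^d\int\frac{p_a^{*2}(0)\,p_a^{*2}(\eta)}{p_a^{*4}(\eta)}\det\Sigma_a\,da .$$

The point $\eta$ is the mean of $p_a^{*4}$, so (Q3) gives $p_a^{*2}(\eta)\lesssim p_a^{*4}(\eta)$. Next, $p_a^{*2}(0)=e^{-2\Lambda(a)}W(0)\lesssim e^{-2\Lambda(a)}$. Since $w\gtrsim1$ on the ball of radius $1/9$, we also have

$$\det\Sigma_a\lesssim\|p_a\|_\infty^{-2}\lesssim e^{2\Lambda(a)-2|a|/9}.$$

Therefore $\theta_W(0)\lesssim\int e^{-2|a|/9}da\lesssim1$. ∎

### Proof of Theorem 3.5

Rescale so that $w\propto e^{-|\xi|^2}$. For $z=(x,\zeta)\in\mathbb R^{2d}$, let $g_z(\xi)=\pi^{-d/4}e^{-|\xi-\zeta|^2/2+ix\cdot\xi}$. These coherent states satisfy $\int g_zg_z^*\,dm(z)=I$, where $dm=dz/(2\pi)^d$.

Use the coordinates $\sigma=(\xi+\eta)/\sqrt2$ and $\tau=(\xi-\eta)/\sqrt2$. The integral kernels of scalar operators $H_b$ are exactly the functions $f(\sigma)g_0(\tau)$ with $f\in L^2$. Moreover $g_z(\xi)g_z(\eta)=g_{\sqrt2z}(\sigma)g_0(\tau)$. So the orthogonal projection onto these kernels is

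$$\Pi h=2^d\int\langle h,g_z\otimes g_z\rangle\,g_z\otimes g_z\,dm(z).$$

*Upper bound* (as in [4, 5]). Apply this formula entrywise to the kernel $h$ of $H_b$. The matrices $\langle h,g_z\otimes g_z\rangle$ have norm at most $\|H_b\|_{\rm wk}$. Cauchy–Schwarz and the resolution of the identity give $\gamma_w(q)\le2^d$. Hence $\Gamma_K(\infty)\le2^{d+1}$.

*Sharpness of $2^d$.* Let $f_1,\dots,f_q$, with $q=n^d$, be the Hermite functions of degree less than $n$ in each variable. Let $H$ have matrix kernel $h_{ij}=\Pi(f_i\otimes f_j)$. Each scalar compression by unit vectors has as its kernel the projection of a unit vector, so $\|H\|_{\rm wk}\le1$. For the unit vector $F=q^{-1/2}\sum_jf_j\otimes e_j$,

$$\langle HF,F\rangle=\frac{2^d}q\int\Big(\sum_j|\langle g_z,f_j\rangle|^2\Big)^2dm=2^d\Big(\frac1n\int_0^\infty\mathbb P\{\mathrm{Poisson}(t)<n\}^2\,dt\Big)^d .$$

Here we used that, in one variable, the squared $k$th Hermite coefficient of $g_z$ is $e^{-t}t^k/k!$ with $t=|z|^2/2$. By the law of large numbers and Fatou's lemma, the lower limit as $n\to\infty$ is at least $2^d$. Thus $\sup_q\gamma_w(q)=2^d$.

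*Sharpness of the factor $2$.* Let $S=T_b$ and $U_\lambda u=u(\cdot-\lambda)$. The kernel of $S$ has the form $f(\xi-\eta)e^{-|\xi+\eta|^2/4}$, and so does the kernel of $S_\lambda=U_\lambda SU_\lambda$. Therefore

$$T=\begin{pmatrix}0&S_\lambda\\S_\lambda^*&0\end{pmatrix}$$

is admissible in Lemma A.1 in dimension $2q$, and $\|T\|=\|S\|$.

By compactness, choose a ball $B$ with $\|S-1_BS1_B\|\le\varepsilon$. Choose $\lambda$ so that $B+\lambda$ and $B-\lambda$ are disjoint. For unit vectors $u$ and $\phi=(\phi_1,\phi_2)$,

$$|\langle T(u\otimes\phi),u\otimes\phi\rangle|\le2\|\phi_1\|\|\phi_2\|\big(\|S\|_{\rm wk}\|1_{B-\lambda}u\|\|1_{B+\lambda}u\|+\varepsilon\big)\le\tfrac12\|S\|_{\rm wk}+\varepsilon .$$

Hence $\Gamma_K(2q)\ge2\gamma_w(q)$. ∎

### Proof of Theorem 4.1

Changing $t$ by a bounded factor changes $\Phi(q,t)$ by a bounded factor. By Lemmas A.1 and A.4, it suffices to prove $\gamma_w(q)\asymp\Phi(q,L)$, where $L=\log(1+R)\ge\log2$.

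**Upper bound.** Let $\|H_b\|_{\rm wk}=1$. By Theorem A.5, it suffices to bound $\|H_b\|_I$ for a flat interval $I=[a,a']$. Tilt as in (3), and put $\kappa=|I|/(2R)$. This is at most half of each of $|I|$, $\operatorname{rad}(a)$ and $\operatorname{rad}(a')$. For $0\le h\le\kappa$ we get

$$0\le V(a-h)\le1-V(a+h)\le2,$$

and similarly at $a'$. So $w\asymp1$ on $[a-\kappa,a'+\kappa]$.

Rescale this interval to $[0,3]$. Then $I=[\varepsilon,3-\varepsilon]$ with $\varepsilon=3/(2R+2)$, and $\|1_{[0,3]}G_b1_{[0,3]}\|_{\rm wk}\lesssim1$. It remains to bound $\|G_b\|_I$. Split $G_b$ into nine blocks using $J_k=[k,k+1]$, $k=0,1,2$.

If $1\le k+l\le3$, the block $1_{J_l}G_b1_{J_k}$ is a translate of $1_{J_1}G_b1_{J_{k+l-1}}$. Since $3J_1=[0,3]$, it has norm $\lesssim1$ by Lemma A.2.

For the corner $k=l=0$, let $\chi=1_{[0,1]}*1_{[-1,2]}$. It equals $1$ on $[0,2]$, vanishes beyond $3$, and satisfies (F3) with $\|g\|_1\le\sqrt3$. The operator

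$$G=1_{\mathbb R_+}G_{\chi b}1_{\mathbb R_+}=1_{[0,3]}G_{\chi b}1_{[0,3]}$$

therefore has weak norm $\lesssim1$, and it agrees with $G_b$ on $J_0\times J_0$. Lemma A.3, with $N=\lceil\log_2(1/\varepsilon)\rceil\lesssim L$, gives $\|G\|_{[\varepsilon,1]}\lesssim\Phi(q,L)$. If $R=\infty$, use (2) instead. The corner $k=l=2$ is symmetric.

**Lower bound.** If $R\le16$, then $\Phi(q,L)\lesssim1\le\gamma_w(q)$. Otherwise, let $N\le q^2$ be the largest integer with $16^N<R$. Put $p=\min(q,N)$ and $n=\lfloor N/p\rfloor$. Then

$$1\le n,p\le q,\qquad n(p+1)\le2N,\qquad\sqrt p\,\log(n+1)\asymp\Phi(q,L).$$

*Normalizing the weight.* By the definition of $R$ and (F4), we may assume that $[0,R_0]$ is flat for some $R_0>16^N$, that $\operatorname{rad}(0)=1$, and that $V(0)=V(R_0)=0$. For $1<h\le R_0$ we have $V(-h)>1-V(h)\ge1$. By convexity and (3),

$$w\ge1\text{ on }[0,R_0],\qquad w\le e\text{ everywhere},\qquad w(-h)\le e^{-h}\text{ for }h>1. \tag{7}$$

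*The symbol.* For $1\le i\le n$ and $1\le l\le p$, put $y_i=4^{(i-1)(p+1)}$ and $z_{il}=4^ly_i$. These are distinct powers of $4$, all smaller than $R_0-1$. For $j\le i$, the integers $z_{il}+y_j$ lie in $[z_{il},\frac54z_{il}]$ and are distinct. Define

$$b(s)=\frac{e_le_j^*}{i-j+1}\quad\text{for }s\in[z_{il}+y_j,\;z_{il}+y_j+1),\quad j\le i,$$

and $b=0$ elsewhere.

*Its norm is large.* Take $F=\sum_j1_{[y_j,y_j+1)}\otimes e_j$ and $F'=\sum_{i,l}1_{[z_{il},z_{il}+1)}\otimes e_l$, so that $\|F\|\|F'\|=n\sqrt p$. All contributions to $\langle H_bF,F'\rangle$ are non-negative. Keeping half of each relevant unit square and using (7),

$$\langle H_bF,F'\rangle\ge\frac p2\sum_{j\le i\le n}\frac1{i-j+1}\gtrsim pn\log(n+1).$$

Thus $\|H_b\|\gtrsim\sqrt p\,\log(n+1)$.

*Its weak norm is bounded.* Fix unit vectors $\phi,\psi$, and let $\beta_m$ be the value of $|\langle b\phi,\psi\rangle|$ on $[m,m+1)$. Then

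$$\beta_{z_{il}+y_j}=\frac{|\phi_j||\psi_l|}{i-j+1},\qquad\sum_m\beta_m^2\le\frac{\pi^2}6 .$$

By (7), the part of the scalar kernel with $\xi<0$ or $\eta<0$ has Hilbert–Schmidt norm $\lesssim1$. On $[k,k+1)\times[k',k'+1)$ with $k,k'\ge0$, the kernel has modulus at most $e(\beta_{k+k'}+\beta_{k+k'+1})$. So it suffices to bound the right side of (Q2).

Fix $M$, and let $t=\#\{j\le n:y_j<2M\}$. Blocks $[kM,(k+1)M)$ containing only one of the integers $z_{il}+y_j$ contribute at most $\sum\beta_m^2$. Consider a block with $k\ge1$ that contains several.

- Their ratios are less than $2$, so they share the same $(i,l)$.
- If $j'<j$ both occur, then $\frac34y_j\le y_j-y_{j'}<M$, so $j\le t$.
- Since $\frac54z_{il}\ge M$, we have $y_{i+1}\ge4z_{il}>2M$ whenever $i<n$. So $i\ge t$.

Such blocks therefore contribute at most

$$\sum_l|\psi_l|^2\sum_{i\ge t}\Big(\sum_{j\le t}\frac{|\phi_j|}{(i-t)+(t-j)+1}\Big)^2\le\pi^2,$$

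by Hilbert's inequality. Hence $\|H_b\|_{\rm wk}\lesssim1$, and $\gamma_w(q)\gtrsim\Phi(q,L)$. ∎

Corollary 4.2 follows from the formula for $\Phi$.

### Proof of Theorem 4.5

Constants depend on $K$. Let $Q_k=k+[0,1)^d$ for $k\in\mathbb Z^d$, and write $w(A)=\int_Aw$, and similarly for $W$. By Lemma A.1, it suffices to estimate $\gamma_w$.

*Part 1.* Fix a cube $B$ with $w(B)>0$, and put $E_k=Q_k+B$. We claim that, for some $\varepsilon>0$, infinitely many $k$ satisfy

$$w(Q_k)>\varepsilon W(E_k). \tag{8}$$

Suppose not. For $0\le a\le1$ and $N>0$, the function $\varphi(\xi)=e^{a\min(|\xi|,N)}$ is submultiplicative. Put $m(a)=\int\varphi w$. The sets $E_k$ have bounded overlap, and the values of $\varphi$ on $Q_k$ and on $E_k$ are uniformly comparable. So for each $\varepsilon$ there is $r_\varepsilon$ such that

$$m(a)\le e^{ar_\varepsilon}+C\varepsilon\int\varphi W\le e^{ar_\varepsilon}+C\varepsilon\,m(a)^2,$$

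where $C$ does not depend on $a$, $N$ or $\varepsilon$. Take $C\varepsilon=1/8$, and choose $a_0\in(0,1]$ with $e^{a_0r_\varepsilon}\le5/4$. Then $m(a)\ne2$ on $[0,a_0]$. Since $m$ is continuous and $m(0)=1$, we get $m(a_0)<2$. Letting $N\to\infty$ contradicts the hypothesis, which proves the claim.

Choose $k_1,\dots,k_q$ satisfying (8), with the sets $E_{k_j}$ disjoint. Note that $W(E_{k_j})\ge w(Q_{k_j})w(B)>0$. Take $b$ as in (F2) with $f_j=W(E_{k_j})^{-1/2}1_{E_{k_j}}$, and let $F=\sqrt w1_B\otimes e_1$. On $Q_{k_j}$ we have $H_bF=\sqrt w\,W(E_{k_j})^{-1/2}w(B)\,e_j$. Hence $\|H_bF\|^2\ge q\varepsilon\,w(B)\|F\|^2$, and $\gamma_w(q)\gtrsim\sqrt q$.

*Part 2.* Let $\|H_b\|_{\rm wk}=1$ and $\omega_k=(1+|k|)^{-\tau}$. Let $H'$ consist of the blocks $1_{Q_l}H_b1_{Q_k}$ with $|l|\ge|k|$. For these blocks, $\omega_l\lesssim\omega_{k+l}$.

If $F$ is supported in $Q_k$, then $\tilde F=(\sqrt wF)(\cdot+k)$ is supported in $Q_0$, and $G_b(\sqrt wF)(\eta)=G_b\tilde F(\eta+k)$. Apply Lemma A.2 with $m$ a constant multiple of $\sqrt w$:

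$$\|H'F\|^2\lesssim\sum_n\omega_n\|1_{Q_n}G_b\tilde F\|^2\lesssim q\|\tilde F\|^2\lesssim q\,\omega_k\|F\|^2 .$$

Since $\sum_k\omega_k<\infty$, Cauchy–Schwarz over $k$ gives $\|H'\|\lesssim\sqrt q$. The same argument applies to $(H_b-H')^*$, which consists of the blocks of $H_{b^*}$ with $|l|>|k|$. Thus $\gamma_w(q)\lesssim\sqrt q$. ∎
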